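\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\avg}{avg}

\title{The Limits of Online Fair Division With Subsidy:\\ Which Rich Domains Allow Envy-Freeness,\\ and Where Is Money of Little Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ indivisible items that arrive online and are divided among $n\ge2$ agents, whose envy may be compensated by subsidies. Kulkarni, Mehta, Narayan and Ponitka showed that envy-freeability can be maintained for $k$-demand and SPLC valuations but not for several other classes, and asked for a characterization. We establish two limits on how far their results extend.
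\begin{itemize}[leftmargin=*]
\item \textbf{A Characterization for Rich Domains:} A domain is \emph{rich} if each agent's values for individual items, and her diminishing values for further copies of an item, can vary freely. Consider a rich domain that satisfies a continuity condition and, if some items have copies, is submodular. We prove that envy-freeability can be maintained if and only if every valuation is the sum of an SPLC part and a monotone function of singleton values that is \emph{common to all agents}. Knowing the future does not help. When the condition holds, we determine the optimal worst-case subsidy exactly. For items without copies, the condition is necessary almost everywhere even without continuity.
\item \textbf{Envy That Survives All Subsidies:} For large $m/n$, every deterministic algorithm can be forced to leave envy $\Omega(m/n)$ for binary submodular and for binary supermodular valuations, and $\Omega(\sqrt{m/n})$ for budget-additive valuations, however much it pays. Algorithms that know $m$ and pay nothing match the first two bounds up to a constant factor and the third up to $O(\sqrt{\log n})$.
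\end{itemize}
\end{abstract}

\section{Introduction}

Envy-freeness asks that no agent prefer another agent's share to her own \cite{Foley}. It cannot be guaranteed for indivisible items, and money is the classical remedy \cite{Maskin}. An allocation is \emph{envy-freeable} if some nonnegative payments, called subsidies, remove all envy. These allocations have a simple description.

\medskip
\textsc{Theorem} (\cite{Aragones,HS,Brustle}). \emph{The envy-freeable allocations are exactly the locally efficient (LE) ones: those whose total value cannot be raised by permuting the bundles among the agents.}
\medskip

Offline, envy-freeable allocations therefore exist for all valuations. Kulkarni, Mehta, Narayan and Ponitka \cite{KMNP} showed that this changes when items must be assigned as they arrive and the arrivals may stop at any time. Beyond additive valuations, they found two positive results, which hold for different reasons. For $k$-demand valuations, giving each item to its highest bidder leaves every bundle with an agent who values it most. For separable piecewise-linear concave (SPLC) valuations, the problem splits over the item types. They also gave counterexamples with at most five items for budget-additive, binary submodular and binary supermodular valuations. They left open whether the classes that allow online envy-freeability, or a subsidy independent of $m$, can be characterized.

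\begin{center}
\begin{tabular}{@{}l@{ }p{0.8\textwidth}@{}}
\textbf{Question 1.} & \textit{Are these the only two reasons for which envy-freeability can be maintained online, and what determines the subsidy?}
\end{tabular}
\end{center}

We answer this question for \emph{rich} domains. Each item is either unique or a copy of a publicly known commodity. Richness means that every agent's singleton values range independently over intervals, however short, and that her marginal values for copies of a commodity can be any nonincreasing sequence in $[0,1]$. We also assume a continuity condition and, only when commodities are present, submodularity. Theorem~\ref{thm:main} shows, for every $n\ge2$, that envy-freeability can be maintained exactly when all valuations have the form
\[
v(S)=F\bigl(\text{singleton values of the unique items in }S\bigr)+\sum_{\text{commodities }t}v(S\cap t).
\]
The function $F$ may depend on which unique items are in $S$, but it must be nondecreasing and the same for all agents. The two summands correspond to the two positive results of \cite{KMNP}. If the condition fails, some instance has no allocation that is envy-freeable at every prefix, so neither lookahead nor randomization can guarantee envy-freeability. For unique items, richness alone forces this form outside a set of measure zero (Theorem~\ref{thm:unique}).

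When the condition holds, the optimal worst-case total subsidy is $n-1$ times the largest possible value of a bundle of at most $m$ items with no repeated commodity (Theorem~\ref{thm:subsidy}). This recovers the bounds of \cite{KMNP} for additive and $k$-demand valuations, and gives the further bounds in Table~\ref{tab:results}.

The characterization relies on small perturbations, and the counterexamples of \cite{KMNP} violate LE by at most one unit. One might therefore hope that an approximate guarantee survives.

\begin{center}
\begin{tabular}{@{}l@{ }p{0.8\textwidth}@{}}
\textbf{Question 2.} & \textit{When subsidies cannot remove all envy, can they remove most of it?}
\end{tabular}
\end{center}

For deterministic algorithms, the worst-case answer is no in each of the three negative classes of \cite{KMNP}. For the two binary classes, dealing out the items cyclically and paying nothing is within a constant factor of the best algorithm with unlimited money, once $m\ge4n$. For budget-additive valuations and large known $m$, money improves the worst-case envy by a factor of at most $O(\sqrt{\log n})$.

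\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Domain} (Thms \ref{thm:main}, \ref{thm:subsidy}) & \textbf{Maintainable exactly when} & \textbf{Optimal subsidy}\\
\hline
$k_i$-demand & all $k_i=k$ & $(n-1)\min\{k,m\}$\\
Budget-additive, budgets $B_i\ge1$ & all $B_i=B$ & $(n-1)\min\{B,m\}$\\
$\ell_{p_i}$-norm of singleton values, $p_i\ge1$ & all $p_i=p$ & $(n-1)\,m^{1/p}$\\
Weighted rank, loopless matroids $M_i$ & all $M_i=M$ & $(n-1)\min\{\operatorname{rank}M,m\}$\\
SPLC over $\tau$ public commodities & always & $(n-1)\min\{\tau,m\}$\\
\hline\hline
\textbf{Class} & \textbf{Envy with any subsidy} & \textbf{Envy with no subsidy}\\
\hline
Budget-additive (Thm \ref{thm:budget}) & $\Omega(\sqrt{m/n})$ & $O(\sqrt{m\log n/n})$\\
Binary submodular (Thm \ref{thm:sub}) & $\Omega(m/n)$ & $\lceil m/n\rceil$\\
Binary supermodular (Thm \ref{thm:super}) & $\Omega(m/n)$ & $\lceil m/n\rceil$\\
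\hline
\end{tabular}
\caption{Consequences of our results. The first four rows assume infinitely many potential unique items, with singleton values ranging over $[0,1]$ and public $k_i,B_i,p_i,M_i$. The $k$-demand subsidy is due to \cite{KMNP}. The last three rows concern deterministic algorithms and a known, sufficiently large $m$.}
\label{tab:results}
\end{table}

\subsection{Additional Related Work}

\paragraph{Subsidies and Maximal Domains.} Offline, a total subsidy of $n-1$ suffices for additive goods \cite{Brustle}; see \cite{LMS,DS} for recent extensions. Teh et al.\ \cite{TCCYW} maintain envy-freeability in online house allocation, where houses may be reassigned. Our characterization is in the spirit of the theorem of Gul and Stacchetti \cite{GS} that gross substitutes form a maximal domain for Walrasian equilibrium.

Our starting point is the doubling sequence of \cite[Theorem 4.1]{KMNP}, which forces all items onto one agent in order to raise the subsidy. We use forcing to compare two valuations on one bundle, and then chain these comparisons. Our algorithm combines the highest-bidder rule and the per-type round robin of \cite[Theorems 3.3 and 4.3]{KMNP}.

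\paragraph{Online Envy Without Money.} Benad\`e et al.\ \cite{BKPPZ} and Halpern et al.\ \cite{HPVX} bound online envy for additive valuations. Their lower bounds do not apply to Question 2, since subsidies can remove all envy in that case. The upper bound in Theorem~\ref{thm:budget} is the potential method of \cite{BKPPZ}; see also \cite{NT}. In its lower bound, item values track the current imbalance, an idea from \cite{BKPPZ} and from balancing games \cite{Spencer}. Fairness at every prefix of a known sequence is studied as temporal fair division \cite{Elkind}.

\section{Preliminaries}

There are $n\ge2$ agents and a countable universe $E$ of potential items. A \emph{bundle} is a finite subset of $E$. A \emph{valuation} $v$ assigns a number to each bundle, with $v(\emptyset)=0$ and all marginal values in $[0,1]$. We write $v(g)$ for $v(\{g\})$, $a^+$ for $\max\{a,0\}$, and $x\ll y$ if $x$ is strictly smaller than $y$ in every coordinate.

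\subsection{Subsidies and Swaps}

An allocation $X=(X_1,\dots,X_n)$ partitions the items that have arrived. A subsidy vector $p\in\R^n_{\ge0}$ \emph{removes all envy} if $v_i(X_i)+p_i\ge v_i(X_j)+p_j$ for all $i,j$, and its total is $\sum_ip_i$. The gain from swapping two bundles is
\[
\gain(i,j)=v_i(X_j)+v_j(X_i)-v_i(X_i)-v_j(X_j).
\]
In an LE allocation no swap has positive gain.

\begin{definition}[Remaining Envy]
The remaining envy of $X$ is
\[
\rho(X)=\inf_{p\ge0}\ \max_{i,j}\ \bigl(v_i(X_j)+p_j-v_i(X_i)-p_i\bigr).
\]
\end{definition}

Adding the terms for $(i,j)$ and $(j,i)$ cancels the payments, so
\begin{equation}\label{eq:rho}
\rho(X)\ge\tfrac12\gain(i,j)\qquad\text{for all }i,j.
\end{equation}

\subsection{Online Setting}

A \emph{domain} $\V=(\V_1,\dots,\V_n)$ specifies a class of valuations for each agent. An instance consists of valuations $v_i\in\V_i$ and a finite sequence of distinct items. An online algorithm knows the domain. When an item arrives, the algorithm sees its name and the values of all bundles of arrived items, and assigns it irrevocably.

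An allocation is \emph{prefix-LE} if its restriction to every prefix of the sequence is LE. An algorithm \emph{maintains envy-freeability} if it always produces a prefix-LE allocation. A domain is \emph{feasible} if every instance has a prefix-LE allocation. On an infeasible domain, even a randomized algorithm that knows the whole instance cannot maintain envy-freeability.

\subsection{Rich Domains}

The universe is publicly partitioned into a set $U$ of \emph{unique items} and any number of \emph{commodities}, possibly none. A commodity $t$ is an infinite set of copies, and all valuations are invariant under permuting these copies. Let $c_{t,\ell}(v)$ be the value of $\ell$ copies of $t$ minus the value of $\ell-1$ copies.

The \emph{parameter vector} $x_S(v)$ of $v$ on a bundle $S$ lists the numbers $v(g)$ for $g\in S\cap U$ and $c_{t,\ell}(v)$ for $1\le\ell\le|S\cap t|$. Fix a closed interval $I_g\subseteq[0,1]$ of positive length for each $g\in U$. Let $\Omega_S\subseteq\R^{|S|}$ be the full-dimensional polytope given by
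\[
x_g\in I_g,\qquad 1\ge x_{t,1}\ge\dots\ge x_{t,|S\cap t|}\ge0.
\]
For $T\subseteq S$, we apply functions on $\Omega_T$ to points of $\Omega_S$ by dropping the extra coordinates.

\begin{definition}[Rich, Continuous and Regular Domains]
A domain is
\begin{itemize}[nosep]
\item \emph{rich} if $\{x_S(v):v\in\V_i\}=\Omega_S$ for every agent $i$ and bundle $S$;
\item \emph{continuous} if for all $i$, $v\in\V_i$ and $S$, and every sequence $x^k\to x_S(v)$ in $\Omega_S$, there are $v^k\in\V_i$ with $x_S(v^k)=x^k$ and $v^k(S)\to v(S)$;
\item \emph{regular} if it is rich and continuous, and either it has no commodities or all of its valuations are submodular.
\end{itemize}
\end{definition}

Neither richness nor continuity assumes that $x_S(v)$ determines $v(S)$. For example, budget-additive valuations with arbitrary private budgets $B_i\ge1$ form a regular domain, as does each of the first five rows of Table~\ref{tab:results}.

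\subsection{Forcing an Allocation}

For an ordered bundle $S=\{g_1,\dots,g_s\}$, write $S_r=\{g_1,\dots,g_r\}$. The next lemma isolates the mechanism behind \cite[Theorem 4.1]{KMNP}.

\begin{lemma}\label{lem:force}
Let $g_1,\dots,g_s$ arrive in this order, and suppose that agent $i$ satisfies
\[
v_i(S_{r-1})-v_j(S_{r-1})<v_i(g_r)-v_j(g_r)\qquad\text{for all }j\ne i\text{ and }1\le r\le s.
\]
Then a prefix-LE allocation gives every item to $i$. If one exists, then $v_i(S)\ge v_j(S)$ for all $j$.
\end{lemma}
\begin{proof}
Suppose that $g_r$ is the first item given to some $j\ne i$. Then $i$ holds $S_{r-1}$ and $j$ holds $\{g_r\}$, so $\gain(i,j)>0$. Hence $i$ receives all of $S$, and at the end $\gain(i,j)=v_j(S)-v_i(S)$.
\end{proof}

Without additivity, doubling need not satisfy this hypothesis. We use scales that separate as quickly as required.

\begin{lemma}\label{lem:scales}
For $1\le r<s$, let $f_r$ be a real function on a subset of $\R^r$ with $f_r(\delta)\to0$ as $\delta\to0$. For all $a,\eta>0$, there is a nonempty open box $D\subseteq(0,\eta)^{s-1}\times(a,a+\eta)$ such that every $\delta\in D$ satisfies $|f_r(\delta_1,\dots,\delta_r)|<\delta_{r+1}$ whenever the left side is defined.
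\end{lemma}
\begin{proof}
Set $a_s=a$. For $r=s-1,\dots,1$, choose $a_r>0$ so that $2a_r<\min\{\eta,a_{r+1}\}$ and $|f_r|<a_{r+1}$ wherever it is defined in $(0,2a_r)^r$. Take $D=\prod_{r<s}(a_r,2a_r)\times(a,a+\eta)$.
\end{proof}

\section{The Boundary of Envy-Freeability for Rich Domains}

We begin with additive valuations, to which no valuation at all can be added. This special case needs no continuity assumption.

\begin{proposition}\label{prop:additive}
Suppose there are no commodities. If every $\V_i$ contains all additive valuations and some $\V_i$ contains a non-additive valuation $v$, then the domain is infeasible.
\end{proposition}
\begin{proof}
Let $S=\{g_1,\dots,g_s\}$ be a minimal bundle with $v(S)\ne\sum_rz_r$, where $z_r=v(g_r)$. Give $v$ to an agent whose class contains it, and let $\delta>0$ be small.

If $v(S)<\sum_rz_r$, then every $z_r$ is positive, by monotonicity and minimality. Give the other agents the additive values $z_r-2^r\delta$. Lemma~\ref{lem:force} applies to the holder of $v$, since $(2^r-2)\delta<2^r\delta$. For small $\delta$ she values $S$ less than the others do, so no prefix-LE allocation exists.

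If $v(S)>\sum_rz_r$, then $z_r<v(S)-v(S\setminus\{g_r\})\le1$ for every $r$. Give a second agent the additive values $z_r+2^r\delta$, and give all remaining agents the additive values $z_r$. The lemma now applies to the second agent, whose value for $S$ is below $v(S)$ for small $\delta$.
\end{proof}

So the positive results of \cite{KMNP} depend on the agents sharing the number $k$ or the partition into types. Our main theorem identifies what must be shared in general.

\begin{theorem}\label{thm:main}
For a regular domain with any number $n\ge2$ of agents, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item Some deterministic online algorithm maintains envy-freeability.
\item The domain is feasible.
\item The domain has \emph{standard form}: there are continuous, coordinatewise nondecreasing functions $F_T:\Omega_T\to\R$, one for each bundle $T\subseteq U$, such that every $v\in\bigcup_i\V_i$ and every bundle $S$ satisfy
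\begin{equation}\label{eq:form}
v(S)=\Phi_S(x_S(v)),\qquad\text{where}\quad\Phi_S(x)=F_{S\cap U}(x)+\sum_t\sum_{\ell=1}^{|S\cap t|}x_{t,\ell}.
\end{equation}
\end{enumerate}
\end{theorem}

Clearly (a) implies (b). Section~\ref{sec:suff} shows that (c) implies (a), and Section~\ref{sec:nec} shows that (b) implies (c).

\subsection{Standard Form Is Sufficient}\label{sec:suff}

The algorithm gives a unique item to an agent with the highest singleton value for it. For a copy of a commodity $t$, it considers the agents who hold the fewest copies of $t$, say $\ell-1$, and chooses one with the largest $c_{t,\ell}(v_i)$. These numbers are available, since at least $\ell$ copies have arrived.

\begin{lemma}\label{lem:alg}
On a domain of standard form, this algorithm maintains envy-freeability. If copies of $\tau$ different commodities have arrived, a total subsidy of $(n-1)\bigl(\max_jv_j(X_j\cap U)+\tau\bigr)$ suffices.
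\end{lemma}
\begin{proof}
By \eqref{eq:form}, values add across $U$ and the commodities. We may therefore remove envy on each part separately and add the payments.

Let $Y_j=X_j\cap U$ and $M=\max_jv_j(Y_j)$. Agent $j$ is a highest bidder for each item of $Y_j$, and $F_{Y_j}$ is nondecreasing, so $v_i(Y_j)\le v_j(Y_j)$ for all $i$. With $p_j=M-v_j(Y_j)$ we get $v_i(Y_j)+p_j\le M=v_i(Y_i)+p_i$. The total is at most $(n-1)M$.

For a commodity $t$, no payment is needed if all agents hold equally many copies. Otherwise a nonempty proper subset $N$ of the agents hold $\ell$ copies and the rest hold $\ell-1$. By the choice of recipients,
\[
\mu:=\max_{j\notin N}c_{t,\ell}(v_j)\le\min_{i\in N}c_{t,\ell}(v_i).
\]
Paying $\mu\le1$ to each agent outside $N$ removes all envy on this part.
\end{proof}

\subsection{Standard Form Is Necessary}\label{sec:nec}

\subsubsection{Unique Items}

Here we assume only richness at first. The valuations need not be submodular, and the agents' classes may be unrelated.

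\begin{theorem}\label{thm:unique}
Let $\V$ be rich and feasible. For every bundle $S\subseteq U$, there are a set $G_S\subseteq\Omega_S$ of full Lebesgue measure and a continuous nondecreasing function $F_S:G_S\to\R$ such that $v(S)=F_S(x_S(v))$ for all $v\in\bigcup_i\V_i$ with $x_S(v)\in G_S$. If $\V$ is also continuous, one can take $G_S=\Omega_S$.
\end{theorem}
\begin{proof}
We use induction on $s=|S|$. The cases $s\le1$ are trivial. For $s\ge2$, let $G$ be the set of interior points of $\Omega_S$ whose projection lies in $G_T$ for every $T\subsetneq S$. It has full measure, so it is dense. Call a pair $(x,y)\in G^2$ a \emph{step} if, for some ordering of $S$,
\[
F_{S_{r-1}}(y)-F_{S_{r-1}}(x)<y_{g_r}-x_{g_r}\qquad\text{for }1\le r\le s.
\]

\emph{Claim 1. Let $(x,y)$ be a step and $i\ne j$. If $u\in\V_i$ has parameter vector $y$ and $v\in\V_j$ has parameter vector $x$, then $u(S)\ge v(S)$.}

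Give $u$ to $i$ and $v$ to $j$. By richness, every other agent can be given a valuation with parameter vector $x$. By induction, the functions $F_T$ give all values of proper subsets of $S$, so Lemma~\ref{lem:force} applies to $i$.

\medskip
\emph{Claim 2. If $x,y\in G$ and $x\ll y$, there are chains of steps from $x$ to $y$ of both lengths $s+1$ and $s+2$.}

Fix $z\in G$, an item $g$, and $a,\eta>0$. Order $S$ with $g$ last, and apply Lemma~\ref{lem:scales} to $f_r(\delta)=F_{S_r}(z+\delta)-F_{S_r}(z)$. We obtain an open box $D$ such that $(z,z+\delta)$ is a step whenever $\delta\in D$ and $z+\delta\in G$. If $z+D\subseteq\Omega_S$, such a $\delta$ exists by density. This step raises coordinate $g$ by an amount in $(a,a+\eta)$ and each other coordinate by an amount in $(0,\eta)$.

Similarly, apply the lemma to $f_r(\delta)=F_{S_r}(y)-F_{S_r}(y-\delta)$ with small parameters. This gives a nonempty open box $O$, all of whose points $o$ satisfy $x\ll o\ll y$, such that $(o,y)$ is a step for every $o\in O\cap G$.

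Now fix $o\in O$, and choose $\eta$ so that $O$ contains every point within $(s+2)\eta$ of $o$ in the maximum norm. Starting from $x$, take one step for each $g\in S$, with $a=o_g-x_g$. Optionally take one more step, with $a=\eta$. All boxes used lie between $x$ and $y$, so all these steps exist. With or without the optional step, we end within $(s+2)\eta$ of $o$, and hence in $O\cap G$. One further step reaches $y$.

\medskip
\emph{Claim 3. If $v\in\V_j$ and $u\in\V_i$ have parameter vectors $x\ll y$ in $G$, then $v(S)\le u(S)$.}

If $i\ne j$, take the chain of odd length and label its points alternately by $j$ and $i$. If $i=j$, take the chain of even length and alternate between $i$ and any other agent. At each intermediate point, choose a valuation with that parameter vector from the class of its label. Then apply Claim 1 to every step.

\medskip
\emph{Construction of $F_S$.} For $x$ in the interior of $\Omega_S$, define
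\[
F^-(x)=\sup\{v(S):x_S(v)\in G,\ x_S(v)\ll x\},\qquad
F^+(x)=\inf\{v(S):x_S(v)\in G,\ x\ll x_S(v)\},
\]
where $v$ ranges over $\bigcup_i\V_i$. Both sets are nonempty by richness. Both functions are nondecreasing, $F^-$ is lower semicontinuous, and $F^+$ is upper semicontinuous. Claim 3 gives $F^-\le F^+$, and also $F^-(x)\le v(S)\le F^+(x)$ whenever $x=x_S(v)\in G$.

If $x\ll y$, then some point of $G$ lies strictly between them, so $F^+(x)\le F^-(y)$. Thus, along a line parallel to $(1,\dots,1)$, the intervals $(F^-(x),F^+(x))$ are disjoint, and only countably many are nonempty. By Fubini's theorem, the Borel set $\{F^-<F^+\}$ is null. Let $G_S=G\cap\{F^-=F^+\}$, and let $F_S$ be the common value. This function is both lower and upper semicontinuous on $G_S$, which proves the first assertion.

\medskip
\emph{Continuous domains.} Let $v$ have any parameter vector $x\in\Omega_S$, and take $x^k\to x$ in $G_S$. Continuity of the domain gives $v(S)=\lim_kF_S(x^k)$. So $v(S)$ depends only on $x$, and this extends $F_S$ to $\Omega_S$. The extension is continuous, again by continuity of the domain. It is nondecreasing because every pair $x\le y$ in $\Omega_S$ is a limit of pairs $x^k\ll y^k$ in $G_S$.
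\end{proof}

Together with the proof of Lemma~\ref{lem:alg}, this shows that on every rich feasible domain without commodities, the highest-bidder rule succeeds for almost all singleton values.

The null set cannot be removed in general. Consider two items with singleton values $x,y\in[0,1]$. Let the pair be worth $\max\{x,y\}$ if $x+y<1$ and $x+y$ if $x+y>1$, and allow both values if $x+y=1$. Give each item to a highest bidder, preferring one who holds nothing. An agent who receives both items is a highest bidder for each and has a strictly larger sum than everyone else, so she values the pair most. This rich domain is therefore feasible, although singleton values do not determine the valuation.

\subsubsection{Commodities}

Copies offer the algorithm an escape from forcing, since equal bundles are always LE. We first force all agents to hold equal bundles, and only then direct the remaining items to one agent. The following theorem completes the proof of Theorem~\ref{thm:main}.

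\begin{theorem}\label{thm:commodities}
Every rich, continuous and feasible domain of submodular valuations has standard form.
\end{theorem}
\begin{proof}
Take the functions $F_T$ from Theorem~\ref{thm:unique}. Suppose that \eqref{eq:form} fails, and let $S$ be a smallest bundle on which some valuation violates it, say $v_1\in\V_1$. Then $S$ lies neither within $U$ nor within one commodity. So it contains a copy of some commodity $t^*$ and an item outside $t^*$.

Let $z=x_S(v_1)$. Submodularity gives $v_1(S)\le v_1(S\cap U)+\sum_tv_1(S\cap t)=\Phi_S(z)$, so
\[
v_1(S)=\Phi_S(z)-3\gamma\qquad\text{for some }\gamma>0.
\]
Since the domain and $\Phi_S$ are continuous, we may choose $v_1$ so that $z$ is interior to $\Omega_S$.

Let $R=\{g_1,\dots,g_s\}\subseteq S$ consist of the unique items of $S$ and one copy of each commodity that occurs in $S$. Let $A=S\setminus R$. Note that $s\ge2$.

\medskip
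\emph{The other valuations.} For $\delta\in\R^s$, define a vector $\hat\delta$ in parameter space by
\[
\hat\delta_{g_r}=\delta_r\quad\text{if }g_r\in U,\qquad\qquad
\hat\delta_{t,\ell}=(-2)^{\ell-|S\cap t|}\,\delta_r\quad\text{if }g_r\in t.
\]
Set $z^j=z-(j-1)\hat\delta$ and $d_j(T)=\Phi_T(z)-\Phi_T(z^j)$. As $A$ has no unique items, we have $d_j(A\cup\{g_r\})-d_j(A)=(j-1)\delta_r$. Moreover, $f_r=\max_j|d_j(A\cup R_r)-d_j(A)|$ is a continuous function of $\delta_1,\dots,\delta_r$ that vanishes at zero. By Lemma~\ref{lem:scales}, there is a positive vector $\delta$ such that all $z^j$ lie in $\Omega_S$, both $|d_2(A)|$ and $|d_2(S)|$ are below $\gamma$, and
\begin{equation}\label{eq:steer}
d_j(A\cup R_{r-1})<d_j(A\cup\{g_r\})\qquad\text{for all }j\ge2\text{ and }1\le r\le s.
\end{equation}

For $j\ge3$, choose any $v_j\in\V_j$ with parameter vector $z^j$. For agent 2, fix an integer $K>|S|/\gamma$, and let $\mu$ be the last $t^*$-coordinate of $z^2$. Let $S^-$ be $S$ with one copy of $t^*$ removed, and let $S^+$ be $S$ with $K-1$ copies added. By richness, choose $v_2\in\V_2$ whose parameter vector on $S^+$ extends $z^2$ by $K-1$ coordinates equal to $\mu$. Monotonicity and submodularity give
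\[
K\mu\le v_2(S^+)\le v_2(S^-)+K\bigl(v_2(S)-v_2(S^-)\bigr).
\]
Since $v_2(S^-)\le|S|$ and \eqref{eq:form} holds on $S^-$, we get $v_2(S)>v_2(S^-)+\mu-\gamma=\Phi_S(z^2)-\gamma$. Therefore
\begin{equation}\label{eq:bad}
v_1(S)-v_2(S)<d_2(S)-2\gamma<-\gamma<d_2(A)=v_1(A)-v_2(A).
\end{equation}

\emph{The arrivals.} We identify bundles that differ only by a permutation of copies. For each commodity $t$ in turn, send $|A\cap t|$ blocks of $n$ copies. Then send $g_1,\dots,g_s$. By feasibility, this instance has a prefix-LE allocation.

We claim that each block gives one copy to every agent. Suppose that all agents hold the same bundle $C$ before the $\ell$-th block of $t$. Adding up to two copies of $t$ to $C$ gives a bundle of size at most $|A|+1<|S|$, on which \eqref{eq:form} holds. Since $\hat\delta_{t,\ell+1}=-2\hat\delta_{t,\ell}$, the values that agent $j$ obtains from one and from two further copies are
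\[
z_{t,\ell}-(j-1)\hat\delta_{t,\ell}\qquad\text{and}\qquad z_{t,\ell}+z_{t,\ell+1}+(j-1)\hat\delta_{t,\ell}.
\]
Let $q$ be the unique agent who maximizes $(j-1)\hat\delta_{t,\ell}$. She values one further copy strictly less than everyone else, and two further copies strictly more. While $q$ has no copy from the block, nobody can receive a second one, as a swap with $q$ would have positive gain. Nor can $q$ receive her first copy while another agent has none, as a swap with that agent would have positive gain. So the first $n-1$ copies go to distinct agents other than $q$, and the last goes to $q$.

After the blocks, every agent holds $A$. Suppose that $g_r$ is the first later item given to an agent $j\ne1$. Then agents 1 and $j$ hold $A\cup R_{r-1}$ and $A\cup\{g_r\}$. Both bundles are smaller than $S$, so \eqref{eq:steer} gives $\gain(1,j)>0$. Hence agent 1 ends with $S$ and agent 2 ends with $A$. Now \eqref{eq:bad} gives $\gain(1,2)>0$, a contradiction.
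\end{proof}

\section{(Nearly) Tight Bounds on Subsidy and Remaining Envy}

We now turn to quantitative bounds. Section~\ref{sec:subsidy} determines the subsidy on every feasible regular domain. Section~\ref{sec:envy} bounds the remaining envy for the three classes on which \cite{KMNP} showed that envy-freeability cannot be maintained.

\subsection{Exact Subsidy Bounds}\label{sec:subsidy}

Call a bundle \emph{repetition-free} if it has at most one copy of each commodity. Let $W_m$ be the supremum of $v(S)$ over all valuations in the domain and all repetition-free bundles with $|S|\le m$.

\begin{theorem}\label{thm:subsidy}
On a feasible regular domain, the algorithm of Section~\ref{sec:suff} needs a total subsidy of at most $(n-1)W_m$ after $m$ arrivals. For every $\epsilon>0$, there is an instance with at most $m$ items on which every prefix-LE allocation needs at least $(n-1)W_m-\epsilon$. In particular, a subsidy independent of $m$ is possible if and only if $\sup_mW_m<\infty$.
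\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the domain has standard form.

\emph{Upper bound.} Let $j$ attain the maximum in Lemma~\ref{lem:alg}. Let $S$ consist of $X_j\cap U$ and one copy of each of the $\tau$ commodities seen so far. This bundle is repetition-free and has at most $m$ items. By richness, some valuation has the singleton values of $v_j$ on $X_j\cap U$ and value 1 for each of these copies. It values $S$ at $v_j(X_j\cap U)+\tau$, so this quantity is at most $W_m$.

\emph{Lower bound.} By continuity, there are a repetition-free bundle $S$ with $|S|\le m$ and an interior point $z$ of $\Omega_S$ with $\Phi_S(z)>W_m-\epsilon/(n-1)$. The coordinates of $z$ are singleton values. Apply Lemma~\ref{lem:scales} to $f_r(\delta)=\Phi_{S_r}(z+\delta)-\Phi_{S_r}(z)$, with parameters small enough that $z+D\subseteq\Omega_S$, and pick $\delta\in D$. Give agent 1 the parameter vector $z+\delta$ and all other agents $z$. By Lemma~\ref{lem:force}, agent 1 receives all of $S$. Each other agent must then be paid at least $\Phi_S(z)$.
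\end{proof}

The first five rows of Table~\ref{tab:results} follow by setting all singleton values to 1. This attains $W_m$, and in the first four rows it also shows that agents with different public parameters cannot share the functions $F_S$.

\subsection{Remaining Envy Bounds}\label{sec:envy}

In this section items carry no public structure, and the algorithm may know $m$. When an adversary stops early, it pads the sequence with items that add no value to any bundle. This preserves both the valuation class and $\rho$. The adversaries succeed against every sequence of decisions, so the bounds also hold for randomized algorithms against an adaptive adversary.

\subsubsection{Budget-Additive Valuations}

Here $v_i(S)=\min\{B_i,\sum_{g\in S}v_i(g)\}$ for a budget $B_i$.

\begin{theorem}\label{thm:budget}
For budget-additive valuations and known $m\ge n\ln n$, a deterministic online algorithm keeps envy at most $4\sqrt{m\ln n/n}$ without subsidy. Conversely, let $H=\lfloor\sqrt{m/(4n)}\rfloor$. Every deterministic online algorithm has $\rho(X)\ge(H-8)/32$ on some instance with $m$ items, even if the budgets are public.
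\end{theorem}
\begin{proof}
\emph{Upper bound.} We include the argument of \cite{BKPPZ}. Let $e_{ij}=\sum_{g\in X_j}v_i(g)-\sum_{g\in X_i}v_i(g)$ and $\lambda=\sqrt{n\ln n/m}\le1$. Assign each item so as to minimize $\sum_{i\ne j}\exp(\lambda e_{ij})$. A uniformly random recipient multiplies each term, in expectation, by
\[
1+\tfrac2n\bigl(\cosh(\lambda v_i(g))-1\bigr)\le1+2\lambda^2/n.
\]
So the sum never exceeds $n^2\exp(2\lambda^2m/n)=n^4$, and $e_{ij}\le4\ln n/\lambda$. Truncation at $B_i$ is nondecreasing and 1-Lipschitz, so the envy of $i$ toward $j$ is at most $e_{ij}^+$.

\emph{Lower bound.} Assume $H\ge1$. Agent $n$ values every item at $1/2$ and has budget $m$, which never binds. All other agents have budget $B=H^2+1$ and value item $g$ at $w_g=1/2+\theta_g$, where the adversary chooses $\theta_g\in[0,1/2]$. Extend $w$ and $\theta$ additively to bundles. Writing $\avg$ for the average over $j<n$, put
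\[
y=\avg|X_j|-|X_n|,\qquad\sigma=\avg\theta(X_j)-\theta(X_n),\qquad\Gamma=\avg\gain(j,n).
\]

In stage 1, the adversary sets $\theta_g=(1+y/H)/4$ for the current $y$. Once $y$ reaches $H$, it moves permanently to stage 2, where $\theta_g=1/2$. It stops as soon as (1) $y\le-H$ in stage 1, (2) $w(X_n)\ge H^2$, or (3) $m$ items have arrived.

For $j<n$, we have $\gain(j,n)=d(X_n)-d(X_j)$, where
\[
d(S)=v_j(S)-v_n(S)=\min\{\theta(S),\,B-|S|/2\}.
\]
Condition (2) ensures that $w(X_n)\le B$ throughout, so $d(X_n)=\theta(X_n)$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\ge-\sigma\qquad\text{and}\qquad\Gamma\ge\theta(X_n)-B+\tfrac12\avg|X_j|=w(X_n)-B+y/2.
\end{equation}

Each item changes $y$ by some $\Delta\in\{1/(n-1),-1\}$ and changes $\sigma$ by $\theta_g\Delta$. Let $\Psi(y)=y/4+y^2/(8H)$. In stage 1 we have $\theta_g=\Psi'(y)$, so $\theta_g\Delta=\Psi(y+\Delta)-\Psi(y)-\Delta^2/(8H)$. Summing over the items gives
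\begin{equation}\label{eq:stage1}
\sigma\le\Psi(y)-\frac{|X_n|}{8H}\qquad\text{throughout stage 1}.
\end{equation}
As $y$ is a multiple of $1/(n-1)$, stage 2 begins at exactly $y=H$. Therefore
\begin{equation}\label{eq:stage2}
\sigma\le\Psi(H)+\frac{y-H}{2}=\frac y2-\frac H8\qquad\text{throughout stage 2}.
\end{equation}

\underline{Case 1:} \emph{Condition (1) holds at the end.} Then $|y+H|<1$ and $|X_n|\ge1$. Since $\Psi(y)=((y+H)^2-H^2)/(8H)$, inequality \eqref{eq:stage1} gives $\sigma\le-H/8$. Thus $\Gamma\ge H/8$.

\underline{Case 2:} \emph{Condition (2) holds and (1) does not.} Then $|X_n|\ge H^2$. We have $\Psi(y)\le y^+/2$ for $|y|\le H$, so \eqref{eq:stage1} or \eqref{eq:stage2} gives $\sigma\le y^+/2-H/8$. If $y\le0$, then $\Gamma\ge H/8$. Otherwise, adding the two bounds in \eqref{eq:Gamma} gives $2\Gamma\ge H/8-1$.

\underline{Case 3:} \emph{Only condition (3) holds.} Then $|X_n|<2H^2$. Since $m\ge4nH^2$, we have $\avg|X_j|\ge4H^2$, and \eqref{eq:Gamma} gives $\Gamma\ge H^2-1$.

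In every case $\Gamma\ge(H-8)/16$. Some swap gains at least $\Gamma$, and \eqref{eq:rho} completes the proof.
\end{proof}

\subsubsection{Binary Submodular Valuations}

Submodular valuations with marginals in $\{0,1\}$ are matroid rank functions. Our lower bound uses only partition matroids with at most two blocks.

\begin{theorem}\label{thm:sub}
For binary submodular valuations, envy at most $\lceil m/n\rceil$ can be guaranteed online without subsidy. Conversely, every deterministic online algorithm has $\rho(X)\ge\frac12\lfloor m/(4n)\rfloor$ on some instance with $m$ items.
\end{theorem}
\begin{proof}
\emph{Upper bound.} If items are dealt cyclically, no bundle has more than $\lceil m/n\rceil$ items.

\emph{Lower bound.} Let $h=\lfloor m/(4n)\rfloor$ and assume $h\ge1$. The adversary sends $4hn$ items. Every agent starts \emph{open}, and an open agent values each bundle of arrived items at its size. When the adversary \emph{closes} agent $i$, let $b_i$ be the number of items she holds and $P_i$ the set of items held by the others. Her valuation is then fixed, for past and future items, as
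\[
v_i(S)=|S\cap P_i|+\min\{b_i,|S\setminus P_i|\}=\min\{|S|,\ b_i+|S\cap P_i|\}.
\]
This is the rank function of a partition matroid, and it agrees with all values revealed so far. From then on $v_i(X_i)=b_i$.

While at least two agents are open, the adversary closes an agent when she receives her $2h$-th item. When only one agent $l$ is open, it closes her as soon as she holds at least $h$ items, possibly at once. Thus open agents hold fewer than $2h$ items, $h\le b_l<2h$, and every other closed agent has $b_i=2h$. At the end, some agent $j$ holds at least $4h$ items, and she is closed.

\underline{Case 1:} \emph{Some agent $i$ is still open.} Then $b_j=2h>|X_i|$, so $v_j(X_i)=|X_i|=v_i(X_i)$. Since $v_i(X_j)\ge4h$, we get $\gain(i,j)\ge2h$.

\underline{Case 2:} \emph{All agents are closed and $j\ne l$.} Agent $j$ was closed before $l$, so $|X_j\cap P_l|\ge2h$ and $v_l(X_j)\ge b_l+2h$. Also $v_j(X_l)\ge\min\{|X_l|,2h\}\ge b_l$. Hence $\gain(j,l)\ge b_l\ge h$.

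\underline{Case 3:} \emph{All agents are closed and $j=l$.} Let $i$ be the agent closed just before $l$, and let $b=|X_l\cap P_i|<2h$. Then $b_l=\max\{h,b\}$, $v_i(X_l)=2h+b$ and $v_l(X_i)\ge2h$. Hence $\gain(i,l)\ge2h+b-\max\{h,b\}\ge h$.

In every case \eqref{eq:rho} gives $\rho(X)\ge h/2$.
\end{proof}

\subsubsection{Binary Supermodular Valuations}

For supermodular valuations with marginals in $\{0,1\}$, the adversary can also make every bundle worthless to its owner.

\begin{theorem}\label{thm:super}
For binary supermodular valuations, envy at most $\lceil m/n\rceil$ can be guaranteed online without subsidy. Conversely, for every deterministic online algorithm there is an instance with $m$ items on which $\rho(X)\ge\frac12\lfloor m/(4n)\rfloor$ and $v_i(X_i)=0$ for all $i$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Deal the items cyclically, as before.

\emph{Lower bound.} Let $h=\lfloor m/(4n)\rfloor$ and assume $h\ge1$. In phase 1, all bundles are worth zero to everyone. The phase ends when some agent $a_1$ holds $2h$ items, and we then \emph{mark} her. Let $A$ consist of these $2h$ items and all later items.

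In phase 2, we mark any other agent when she receives her $h$-th item of the phase. Let $a_2,a_3,\dots$ be these agents in order of marking. For $k\ge2$, let $Q_k\subseteq A$ consist of those $h$ items of $a_k$ and all items that arrive after she is marked. The adversary stops as soon as some agent has received $h$ items after being marked. Each agent receives at most $2h$ items in each phase, so at most $4hn\le m$ items are used.

The valuation $v_i(S)$ is the maximum of $0$ and whichever of the following terms apply:
\[
|S\cap A|-2h\quad\text{if }i\ne a_1,\qquad\qquad|S\cap Q_{k+1}|-h\quad\text{if }i=a_k\text{ and }a_{k+1}\text{ exists}.
\]
When a term is introduced, it is nonpositive on all bundles of arrived items, so no revealed value changes. If both terms apply, then with $Q=Q_{k+1}$,
\[
v_i(S)=\Bigl(|S\cap Q|-h+\bigl(|S\cap(A\setminus Q)|-h\bigr)^+\Bigr)^+.
\]
A nondecreasing convex function of a monotone supermodular function is supermodular. So $v_i$ is supermodular, whether zero, one or two terms apply, and its marginals are in $\{0,1\}$.

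Every agent $i\ne a_1$ holds at most $2h$ items of $A$. Agent $a_k$ holds at most $h$ items of $Q_{k+1}$, since she received all of them after being marked. Hence $v_i(X_i)=0$ for all $i$.

Let $a_k$ be the agent who caused the stop. If $k=1$, she holds $3h$ items of $A$, and every other agent values her bundle at $h$ or more. If $k\ge2$, she holds $2h$ items of $Q_k$, and $a_{k-1}$ values her bundle at $h$ or more. Either way some swap gains at least $h$, and \eqref{eq:rho} applies.
\end{proof}

\section{Discussion}

\paragraph{Scope of the Characterization.} On regular domains, Theorems~\ref{thm:main} and~\ref{thm:subsidy} answer both characterization questions of \cite{KMNP}, and one algorithm has optimal worst-case subsidy whenever any algorithm succeeds. The theorems do not cover classes with discrete values, such as binary or $k$-valued valuations. Nor do they cover classes that tie the agents' values together, such as rank-one, restricted additive or identical valuations. Some such restriction is needed for the small subsidies that \cite{KMNP} obtain there: on a feasible regular domain without commodities, the subsidy is independent of $m$ only if the valuations themselves are uniformly bounded.

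\paragraph{Open Problems.} Our treatment of commodities uses submodularity and an unlimited supply of copies, and we do not know the boundary without these assumptions. It would also be interesting to classify the families of unweighted matroids for which envy-freeability can be maintained. For the remaining envy, Theorem~\ref{thm:budget} leaves a factor of $\sqrt{\log n}$, and our lower bounds do not address randomized algorithms against an oblivious adversary.

\end{document}
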